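# A dual proximal method with near-optimal primal rates in every norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f(x)+g(Ax)$, where $f$ is strongly convex, $g$ is convex and the dual problem has a solution. The fast dual proximal gradient method approaches the minimizer at the rate $O(\|A\|/k)$. We give a deterministic method, built on the same two subproblems and their optimal values, that replaces $\|A\|$ by the mean of the first $k$ Kolmogorov widths of $A$, up to an absolute factor and an exponentially decaying term. Widths of order $j^{-\alpha}$ give the rate $O(k^{-1-\alpha})$. The bounds hold simultaneously in every norm in which $f$ is strongly convex, and the method is not told the norm. For every norm and every $A$, the number of subproblems is optimal among deterministic methods up to logarithmic factors. The method also solves auxiliary convex programs, whose cost is not counted.

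*Keywords:* Dual methods, Oracle complexity, Kolmogorov widths, Inscribed ellipsoids

## 1. Introduction

This paper concerns the global rate at which a dual method can locate the minimizer $x^*$ of $f(x)+g(Ax)$, where $f$ is $\sigma$-strongly convex, $g$ is convex, and neither need be smooth. Beck and Teboulle [3] applied FISTA [2] to the dual problem. Their fast dual proximal gradient method (FDPG) solves two subproblems per iteration: it minimizes $f$ minus a linear function, and it evaluates a proximal map of $g$. If a dual solution lies at distance $R$ from the starting point and $L\ge\|A\|^2/\sigma$, then [3, Theorem 4.1] gives

$$\|x_k-x^*\|\le 2\sqrt{L/\sigma}\;R/k. \tag{1.1}$$

Later methods, applied to the dual, improve the constant in (1.1) [9] or give $o(1/k)$ on each fixed instance [1]. Better rates for the primal objective appear in [11,14]. These results leave the uniform order $\|A\|/k$ of the distance unchanged.

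Finer information than a norm has been exploited under stronger access to the data. Giselsson and Boyd [7] precondition the dual with a known curvature matrix, and need proximal maps in the chosen metric. The closest work to ours is that of Karmarkar, O'Carroll and Sidford [10]. They solve composite games on Euclidean balls with $O((\|A\|_{S_p}/\varepsilon)^{p/(p+1)})$ matrix-vector products, where $S_p$ is the Schatten norm; the composite term is explicit and operations on it are free. Accelerated level methods exploit the geometry of a known feasible set [12,13], and cutting planes have been combined with acceleration when a given block of variables has low dimension [6,18].

Here both functions are black boxes, and only Euclidean proximal maps of $g$ are available. We show that $\|A\|$ can still be replaced by a weighted maximum of the Kolmogorov widths of $A$, computed in any norm in which $f$ is strongly convex. The exponent in (1.1) improves whenever these widths decay polynomially, which can happen even for $A=I$. We also prove a lower bound for every norm and operator. The gain is in the number of subproblems: the iterations are much heavier than those of FDPG, and our constants are large.

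The method borrows three ideas: inscribed ellipsoids [17], Nesterov's quadratic lower models [15], and the principle of assuming smoothness until a step refutes it, as in [10]. The new element is a coupling of two regularized ellipsoids, one for the dual solution and one for the gradient at that solution. It makes the costs of cutting, accelerating and learning the metric add rather than multiply.

*Outline.* Section 2 gives the model and examples, Section 3 the method, and Section 4 the upper and lower bounds.

## 2. The model and three examples

Let $\mathbb E,\mathbb V$ be finite-dimensional Euclidean spaces and $A:\mathbb E\to\mathbb V$ a linear map. We study

$$\text{(P)}\qquad \min_x\ f(x)+g(Ax),$$

with $f,g$ proper, closed and convex. The symbol $\|\cdot\|$ denotes the Euclidean norm, and $\|v\|_X^2=\langle v,Xv\rangle$. In contrast, $\|\cdot\|_{\mathbb E}$ denotes **any** norm in which $f$ is $\sigma$-strongly convex for some $\sigma>0$, and $\mathbb B$ is its unit ball. Define

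$$d_j=\min_{\dim Y<j}\ \max_{x\in\mathbb B}\operatorname{dist}(Ax,Y),\qquad \omega_{k,\alpha}=\max_{1\le j\le k}(j/k)^\alpha d_j\quad(\alpha\ge0),$$

where $Y$ ranges over subspaces of $\mathbb V$. The $d_j$ are the *Kolmogorov widths* of $A$. The first is the operator norm, and for an inner-product norm they are the singular values. Since they are nonincreasing,

$$\omega_{k,\alpha}\le d_1,\qquad \omega_{k,1}\le\frac1k\sum_{j\le k}d_j,\qquad \omega_{k,1/2}^2\le\frac1k\sum_{j\le k}d_j^2 .$$

Our rate will be $\omega_{k,\alpha}R/(\sigma k)$, with constants independent of the dimensions.

**Example 2.1** (*Resource allocation*). In [3, Example 2.3], let the $j$th utility be strongly concave with modulus $\sigma_j$. Take $\|x\|_{\mathbb E}^2=\sum_j\sigma_jx_j^2$ and $\sigma=1$. Then $\omega_{k,1/2}^2\le k^{-1}\sum_j\|A_j\|^2/\sigma_j$, where $A_j$ are the columns of $A$. This gives a $k^{-3/2}$ bound without knowledge of the individual moduli.

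**Example 2.2** (*Growing curvature*). Let $A=I$ and let $f-\frac12\|\cdot\|_S^2$ be convex, where the $j$th smallest eigenvalue of $S$ is at least $j^{2\alpha}$. In the norm $\|\cdot\|_S$ we have $d_j\le j^{-\alpha}$. The rate is $k^{-1-\alpha}$, although every singular value of $A$ equals one.

**Example 2.3** (*Maximum entropy*). The negative entropy on the simplex of $\mathbb R^m$ is $1$-strongly convex in $\ell_1$. Let $Ax$ be the vector of partial sums, so that $g$ acts on the distribution function. Every column of $A$ lies within $\sqrt{m/j}$ of zero or of one of $j-1$ evenly spaced columns. Thus $d_j\le d_1/\sqrt j$, and the rate in $\ell_1$ is $d_1Rk^{-3/2}$.

## 3. A dual method based on inscribed ellipsoids

### 3.1. The dual problem and its certificates

The dual of (P), written as a minimization, is

$$\text{(D)}\qquad \min_y\ \Psi(y)=F(y)+G(y),\qquad F(y)=f^*(A^Ty),\quad G(y)=g^*(-y).$$

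We assume throughout that (D) has a solution $y^*$, with value $\Psi^*$. After a translation the starting point is $0$, and $R=\|y^*\|$.

Let $x(y)$ minimize $f-\langle A^Ty,\cdot\rangle$. The minimum value is $-F(y)$, and $\nabla F(y)=Ax(y)$ is Lipschitz with constant $d_1^2/\sigma$. Moreover, if $v=\operatorname{prox}_{g/\tau}(-y/\tau)$, then $z=y+\tau v$ equals $\operatorname{prox}_{\tau G}(y)$, and $G(z)=-\langle z,v\rangle-g(v)$; cf. [3, Lemma 3.2]. These two subproblems are our only access to $(f,g,A)$. Put

$$D(a,b)=F(a)-F(b)-\langle\nabla F(b),a-b\rangle .$$

**Lemma 3.1.** *For all $a,b,y\in\mathbb V$,*

$$\nabla F(a)-\nabla F(b)\in\sqrt{2D(a,b)/\sigma}\;A\mathbb B, \tag{3.1}$$

$$\tfrac\sigma2\|x(y)-x^*\|_{\mathbb E}^2\le\Psi(y)-\Psi^*. \tag{3.2}$$

**Proof.** At $x(b)$, the strongly convex function $f-\langle A^Ta,\cdot\rangle$ exceeds its minimum by $D(a,b)$. Hence $D(a,b)\ge\frac\sigma2\|x(a)-x(b)\|_{\mathbb E}^2$, which gives (3.1). The condition $-\nabla F(y^*)\in\partial G(y^*)$ implies $D(y,y^*)\le\Psi(y)-\Psi^*$. It also says that $-y^*\in\partial g(Ax(y^*))$, so $x(y^*)=x^*$. This proves (3.2). □

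A *certificate* is a triple $(z,\beta,\Lambda)$ with $\beta\ge G(z)$ and $\Lambda\le\Psi$ affine. Write $P=\frac12\|\cdot\|^2$. For $\mu>0$, its *gap* is

$$\begin{aligned}\Gamma_\mu&=F(z)+\beta+\mu P(z)-\min(\Lambda+\mu P)\\&=[F(z)+\beta-\Lambda(z)]+\tfrac1{2\mu}\|\nabla\Lambda+\mu z\|^2 .\end{aligned}\tag{3.3}$$

The bracket is nonnegative. Evaluating the minimand at $y^*$ in the first line, and using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ in the second, we get

$$F(z)+\beta-\Psi^*+\mu P(z)\le\Gamma_\mu+\tfrac\mu2R^2,\qquad \Gamma_{\mu/2}\le4\Gamma_\mu+\mu P(z). \tag{3.4}$$

### 3.2. Ellipsoids in an epigraph

Let $h:\mathbb V\to\mathbb R$ be a maximum of finitely many affine functions. An ellipsoid in $\mathbb V\times\mathbb R$ is a set $\mathcal E=\{\zeta+\Sigma^{1/2}e:\|e\|\le1\}$, with center $\zeta=(w,t)$ and $\Sigma\succ0$. Let $\Sigma_w$ be the $\mathbb V$-block of $\Sigma$. For $M\succ0$ and convex $Q:\mathbb V\to\mathbb R$, define

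$$\Omega_M(Q;\mathcal E)=Q(w)+t+\tfrac12\operatorname{tr}(M^{-1}\Sigma_w-I)-\tfrac12\log\frac{\det\Sigma}{\det M},$$

$$\mathcal V_M(Q,h)=\inf\{\Omega_M(Q;\mathcal E):\mathcal E\subseteq\operatorname{epi}h\}.$$

An affine piece $h_j$ imposes the constraint $\|\xi_j\|_\Sigma\le t-h_j(w)$, where $\xi_j=(\nabla h_j,-1)$. The problem is therefore convex in $(\zeta,\Sigma^{1/2})$. The substitution $w\mapsto M^{-1/2}w$ reduces it to the case $M=I$.

We record two facts for $M=I$. First, $\rho=(\det\Sigma/\det\Sigma_w)^{1/2}$ is half the length of the vertical chord through the center. So every feasible ellipsoid satisfies $\rho\le t-h(w)$ and

$$\Omega_I=Q(w)+t-\log\rho+\tfrac12[\operatorname{tr}(\Sigma_w-I)-\log\det\Sigma_w], \tag{3.5}$$

where the bracket is nonnegative.

Second, let $J$ be the projection onto $\mathbb V$, and write $\Sigma=TT^T$ with $T^TJT$ diagonal. If a diagonal entry $s$ exceeds one, dividing that column of $T$ by $\sqrt s$ shrinks the ellipsoid and lowers $\Omega_I$ by $\frac12(s-1-\log s)>0$. For general $M$, we may thus restrict the infimum to ellipsoids with

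$$\Sigma_w\preceq M, \tag{3.6}$$

and every minimizer satisfies (3.6).

**Lemma 3.2.** (a) *$\mathcal V_M(Q,h)\ge\inf(Q+h)$.*

(b) *Let $h=\max_{0\le j\le i}(\ell_j-\gamma_j)$ with $\ell_j$ affine. If $0\prec X\preceq M$ and $\|\nabla\ell_j-\nabla\ell_0\|_X\le\gamma_j$ for all $j$, then*

$$\mathcal V_M(Q,h)\le\inf(Q+\max_j\ell_j)+1+\tfrac12\log\det(MX^{-1}).$$

(c) *If $M'=M+vv^T$ and $\|v\|_{M^{-1}}=1$, then $\mathcal V_{M'}(Q,h)\ge\mathcal V_M(Q,h)-\frac12$.*

**Proof.** Part (a) follows from (3.5) and $\log\rho\le\rho\le t-h(w)$.

For (b), fix any $w$. The points

$$\big(w+X^{1/2}e,\ \max_j\ell_j(w)+1+\langle\nabla\ell_0,X^{1/2}e\rangle+e'\big),\qquad\|e\|^2+|e'|^2\le1,$$

form an ellipsoid in $\operatorname{epi}h$ with $\Sigma_w=X$ and $\det\Sigma=\det X$. Evaluate $\Omega_M$ there and take the infimum over $w$.

For (c), every ellipsoid with $\Sigma_w\preceq M'$ satisfies $\Omega_M-\Omega_{M'}\le\frac12\operatorname{tr}\big((M^{-1}-M'^{-1})M'\big)=\frac12$. □

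The next lemma adapts the volume argument of the inscribed ellipsoid method [17] to our potential. Set $\epsilon_0=1/130$.

**Lemma 3.3.** *Let $Q$ be quadratic with Hessian $M^{-1}$, and let $h$ have at most $N$ pieces. There is a unique optimal ellipsoid $\mathcal E$. Let $\zeta=(w,t)$ be its center, and call $\zeta+\frac14(\mathcal E-\zeta)$ the* core. *Let $\mathcal E'$ be feasible, with center $\zeta'=(w',t')$ and excess $\epsilon=\Omega_M(Q;\mathcal E')-\mathcal V_M(Q,h)$. Then:*

(a) *$\|w'-w\|_{M^{-1}}^2\le4\epsilon$.*

(b) *If $\epsilon\le\epsilon_0$, then $\zeta'$ lies in the core, the core lies in $\mathcal E'$, and $Q(w')+t'\le\Omega_M(Q;\mathcal E')+\log(2N)$.*

**Proof.** Take $M=I$. By (3.5) and $\rho\le t-h(w)$, the quantities $w,t,\rho^{-1},\Sigma_w,\Sigma_w^{-1}$ are bounded on each sublevel set. The ellipsoids are then uniformly bounded, since they are centrally symmetric and lie above $h$. Sublevel sets are therefore compact, and a minimizer exists.

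Write $\Sigma=TT^T$ and $\Sigma'=T\Theta^2T^T$ with $\Theta=\operatorname{diag}(\vartheta_j)\succ0$, and put $\delta=\zeta'-\zeta$. Consider the two ellipsoids centered at $(\zeta+\zeta')/2$ with matrices

$$\Sigma_1=\tfrac14T(I+\Theta)^2T^T,\qquad\Sigma_2=T\Theta T^T+\tfrac14\delta\delta^T .$$

Both are feasible. Indeed, if a piece with normal $\xi$ has slacks $s,s'$ at $\zeta,\zeta'$, then

$$\|\xi\|_{\Sigma_1}\le\tfrac12(s+s'),\qquad\|\xi\|_{\Sigma_2}^2\le ss'+\tfrac14(s-s')^2=\tfrac14(s+s')^2 .$$

Both $\Sigma_1$ and $T\Theta T^T$ are at most $(\Sigma+\Sigma')/2$. The value of $Q$ at the midpoint is the mean of its two values minus $\frac18\|w'-w\|^2$. For $\Sigma_2$, this saving cancels the trace contribution of the rank-one term. Optimality of $\mathcal E$ thus gives

$$\epsilon\ge\tfrac14\|w'-w\|^2+\sum_j\log\frac{(1+\vartheta_j)^2}{4\vartheta_j},\qquad \epsilon\ge\log\big(1+\tfrac14\|\Theta^{-1/2}T^{-1}\delta\|^2\big).$$

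This proves (a) and uniqueness.

Let $\epsilon\le\epsilon_0<\log\frac{129}{128}<\log\frac98$. The first inequality forces $\frac12<\vartheta_j<2$, and the second then gives $\|T^{-1}\delta\|<\frac14$. So $\zeta'$ is in the core. Each $\zeta''$ in the core has $\|\Theta^{-1}T^{-1}(\zeta''-\zeta')\|\le1$, and so lies in $\mathcal E'$.

Finally, let $\Pi$ be the orthogonal projection onto the span of the vectors $T^T\xi_j$. For $0<\eta<1$, replacing $T$ by $T(I-\eta\Pi)$ and $t$ by $t-\eta(t-h(w))$ preserves feasibility. It changes $\Omega_I$ by at most $-\eta(t-h(w))-N\log(1-\eta)$. Letting $\eta\to0$ shows that $\rho\le t-h(w)\le N$. Since $\Sigma'\preceq4\Sigma$, we get $\rho'\le2N$, and (3.5) completes (b). □

### 3.3. The algorithm

The main procedure tries to halve the gap of a certificate. It maintains a guess $M$ for the curvature of $F$, and uses the functions

$$\lambda_p(w)=\langle p,w\rangle-F(p),\qquad Q_p(w)=\lambda_p(w)+\tfrac12\|w-\nabla F(p)\|_{M^{-1}}^2 .$$

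Call a pair $(a,b)$ *consistent* if $\|\nabla F(a)-\nabla F(b)\|_{M^{-1}}^2\le2D(a,b)$. Equivalently,

$$Q_a(\nabla F(b))\le\lambda_b(\nabla F(b)). \tag{3.7}$$

Set $c=1/20000$.

---

**Procedure Halve($n$)**

**Input:** $\mu>0$, a certificate $(z^0,\beta^0,\Lambda_0)$ with $\Gamma_\mu>0$, and an integer $n\ge64$.

**Step 0.** Multiply all function values by $B=20n/\Gamma_\mu$ and all points by $\sqrt{B\mu}$. The regularization parameter becomes $1$ and the gap becomes $20n$. Set $p=z^0$, $M=(cn)^2I$, $\gamma_0=0$ and $i=0$. Throughout,

$$\ell_j(w)=-\langle z^j,w\rangle-\beta^j-P(z^j),\qquad h=\max_{j\le i}(\ell_j-\gamma_j),\qquad H=\max_{j\le i}(\Lambda_j-\gamma_j).$$

**General step.**

1. Let $m=\inf(\lambda_p+\max_{j\le i}\ell_j)+\min(P+\max_{j\le i}\Lambda_j)$. If $m\ge-10n$, stop with *success*. Otherwise, if $n$ steps have been rejected, stop with *failure*.

2. Let $(y,\nu)$ be the optimal center for $\mathcal V_I(P,H)$. Let $(\tilde w,\tilde t)$ minimize $t+\langle y,w\rangle$ over the core for $\mathcal V_M(Q_p,h)$.

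3. Compute
$$p'=(1-\tfrac1n)\nabla Q_p(\tilde w)+\tfrac1ny,\qquad u=\nabla F(p'),$$
$$z=\operatorname{prox}_{G/n}\big(y-\tfrac1n(\tilde w+y)\big),\qquad s=n(y-z)-\tilde w-y\in\partial G(z),$$
and set
$$\ell=-\langle z,\cdot\rangle-G(z)-P(z),\qquad\Lambda=F(p')+\langle u,\cdot-p'\rangle+G(z)+\langle s,\cdot-z\rangle,$$
$$\gamma=n\big(1+\|u-\tilde w\|_{M^{-1}}+\|y-z\|\big),\qquad h^+=\max(h,\ell-\gamma).$$

4. Let $Q^+$ maximize $\mathcal V_M(Q,h^+)$ over the convex combinations $Q$ of $Q_p$ and $Q_{p'}$. Let $(w^+,t^+)$ be its optimal center, and put $p^+=\nabla Q^+(w^+)$.

5. If $(p,p')$, $(p,p^+)$ and $(p',p^+)$ are consistent, *accept*: increase $i$ by one, store $(y^i,z^i,\beta^i,\Lambda_i,\gamma_i)=(y,z,G(z),\Lambda,\gamma)$, and set $p=p^+$. Otherwise *reject*: take an inconsistent pair $(a,b)$, let $v$ be $\nabla F(a)-\nabla F(b)$ normalized so that $\|v\|_{M^{-1}}=1$, and replace $M$ by $M+vv^T$.

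---

Success yields a certificate with at most half the original gap. By linear programming duality, there are convex weights $\pi_j$ with

$$\sum_j\pi_jz^j=p,\qquad\inf(\lambda_p+\max_j\ell_j)=-F(p)-\sum_j\pi_j(\beta^j+P(z^j)).$$

Some convex combination $\bar\Lambda$ of the $\Lambda_j$ satisfies $\min(P+\bar\Lambda)=\min(P+\max_j\Lambda_j)$. By convexity of $G$ and $P$, the triple $(p,\sum_j\pi_j\beta^j,\bar\Lambda)$ is a certificate with gap at most $-m\le10n$. The procedure returns it in the original scale.

---

**The Dual Proximal Ellipsoid Method (DPE)**

**Input:** a Lipschitz constant $L>0$ of $\nabla F$.

**Stage 0.** Put $\mu_0=2L$ and $z=\operatorname{prox}_{G/\mu_0}(-\nabla F(0)/\mu_0)$. Take the certificate with $\beta=G(z)$ and
$$\Lambda=F(0)+\langle\nabla F(0),z\rangle+G(z)-\mu_0\langle z,\cdot-z\rangle .$$

**Stage $l\ge1$.** Put $\mu_l=\mu_{l-1}/2$ and halve $\Gamma_{\mu_l}$ four times. For each halving, run Halve($n$) with $n=64,128,\dots$ until it succeeds.

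---

An *iteration* is one pass through items 2–5. It evaluates $x(\cdot)$ twice and one proximal map of $g$. Halving a zero gap counts as one idle iteration. After $k$ iterations, $y_k$ denotes the point $z$ of the certificate from the last completed stage. As in [3], the primal sequence is $x_k=x(y_k)$.

**Remark 3.1.** Unlike FDPG with a constant step, DPE uses the optimal values of the subproblems and varies the proximal parameter. Items 1, 2 and 4 are explicit convex programs in the stored data and make no calls to $f$, $g$ or $A$. We assume that they are solved exactly, and we make no claim about running time.

## 4. Convergence analysis

We first bound the length of the procedure, then derive the primal rate, and finally compare it with what any deterministic method can achieve.

### 4.1. The cost of halving the gap

In this subsection we use the scale of Step 0. Put $N=2000n$ and

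$$U=\mathcal V_M(\lambda_p,h),\qquad V=\mathcal V_I(P,H),\qquad W=U+V .$$

By Lemma 3.2, initially $W\ge-20n$. A rejected step leaves $V$ unchanged and lowers $U$ by at most $\frac12$. It also doubles $\det M$.

**Lemma 4.1.** *An accepted step decreases neither $U$ nor $V$. If it starts with $W\le-7n$ and $i<N$, it increases $W$ by at least $\epsilon_0$.*

**Proof.** Write $U^+,V^+$ for the new values. Clearly $V^+\ge V$. Let $\bar\lambda$ be the tangent of $Q^+$ at $w^+$. Linearizing a differentiable term of a convex program at a solution preserves that solution, so $\mathcal V_M(\bar\lambda,h^+)=\mathcal V_M(Q^+,h^+)$.

At the point $\nabla F(p^+)$ we have $\bar\lambda\le Q^+\le\lambda_{p^+}$, by (3.7). The two affine functions have the same slope, so $\bar\lambda\le\lambda_{p^+}$ everywhere. The minimax theorem, applied to the mixing weight in $[0,1]$, now gives

$$U^+\ge\mathcal V_M(Q^+,h^+)=\inf_{\mathcal E'\subseteq\operatorname{epi}h^+}\Big\{\Omega_M(Q_p;\mathcal E')+\max\{0,Q_{p'}(w)-Q_p(w)\}\Big\}, \tag{4.1}$$

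where $(w,t)$ is the center of $\mathcal E'$. Since $Q_p\ge\lambda_p$ and $h^+\ge h$, we get $U^+\ge U$.

For the second claim we may assume $V^+\le V+\epsilon_0$. By Lemma 3.3(b), the ellipsoid attaining $V^+$ then contains $(y,\nu)$, so

$$\nu\ge\Lambda(y)-\gamma. \tag{4.2}$$

By (4.1), it suffices to prove $Q_{p'}(w)-Q_p(w)\ge\epsilon_0$ whenever $\mathcal E'\subseteq\operatorname{epi}h^+$ and $\Omega_M(Q_p;\mathcal E')\le U+\epsilon_0$.

Such an ellipsoid has excess at most $\epsilon_0$ for $\mathcal V_M(Q_p,h)$, because this value is at least $U$. By Lemma 3.3(b), it contains $(\tilde w,\tilde t)$, and its center lies in the core. The choice of $(\tilde w,\tilde t)$ and (3.6) give

$$t+\langle y,w\rangle\ge\tilde t+\langle y,\tilde w\rangle\ge\ell(\tilde w)-\gamma+\langle y,\tilde w\rangle,\qquad\|w-\tilde w\|_{M^{-1}}\le\tfrac12 . \tag{4.3}$$

Apply the last assertion of Lemma 3.3(b) to $\mathcal E'$ and to the ellipsoid attaining $V$. Since $n\ge64$,

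$$Q_p(w)+t+P(y)+\nu\le W+\epsilon_0+2\log(2N)\le-6n. \tag{4.4}$$

Put $\varphi=\lambda_{p'}(u)$, $e_1=\|u-\tilde w\|_{M^{-1}}$ and $e_2=\|y-z\|$. The definitions in item 3 yield

$$\begin{aligned}\ell(\tilde w)+\Lambda(y)+P(y)+\varphi+\langle y,\tilde w-u\rangle&=\langle\tilde w+s,y-z\rangle+P(y)-P(z)\\&=(n-\tfrac12)e_2^2 .\end{aligned}$$

Combining this identity with (4.2)–(4.4), we obtain

$$\varphi+\langle y,w-u\rangle-Q_p(w)\ge6n-2\gamma+(n-\tfrac12)e_2^2 . \tag{4.5}$$

Next, expand both quadratics at $u$:

$$\begin{aligned}Q_{p'}(w)&=\varphi+\langle p',w-u\rangle+\tfrac12\|w-u\|_{M^{-1}}^2,\\ Q_p(w)&=Q_p(u)+\langle\nabla Q_p(\tilde w)+M^{-1}(u-\tilde w),w-u\rangle+\tfrac12\|w-u\|_{M^{-1}}^2 .\end{aligned}$$

Subtract $1-\frac1n$ times the second line from the first. Using the definition of $p'$, and $Q_p(u)\le\varphi$ from (3.7), we find

$$Q_{p'}(w)-Q_p(w)\ge\tfrac1n\big[\varphi+\langle y,w-u\rangle-Q_p(w)\big]+(1-\tfrac1n)\langle M^{-1}(\tilde w-u),w-u\rangle .$$

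By (4.3), the last inner product is at least $e_1^2-e_1/2$. With (4.5) and $\gamma=n(1+e_1+e_2)$, this gives

$$Q_{p'}(w)-Q_p(w)\ge4+\big(\tfrac34e_1^2-\tfrac52e_1\big)+\big(\tfrac34e_2^2-2e_2\big)\ge4-\tfrac{25}{12}-\tfrac43>\epsilon_0.\quad\square$$

To bound $W$ from above, we use the fact that a slowly moving sequence spans little volume.

**Lemma 4.2.** *Let $b_0=0$, $b_1,\dots,b_i\in\mathbb V$ and $0<\eta\le1$. Then*

$$\log\det\Big(I+\sum_{j=1}^ib_jb_j^T\Big)\le\eta i+\eta^{-2}\sum_{j=1}^i\|b_j-b_{j-1}\|^2 .$$

**Proof.** Let $B=[b_1\cdots b_i]$, let $Z$ be the $i\times i$ upper shift, and put $T=(I-Z)(I-(1-\eta)Z)^{-1}$. Since $\det T=1$, the left side equals

$$\log\det\big(T^T(I+B^TB)T\big)\le\|T\|_F^2+\|BT\|_F^2-i .$$

The nonzero entries of a column of $T$ are $1,-\eta,-\eta(1-\eta),\dots$, so its squared norm is at most $1+\eta$. Also $\|BT\|_F\le\|B(I-Z)\|_F/\eta$, and the columns of $B(I-Z)$ are $b_j-b_{j-1}$. □

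**Lemma 4.3.** *Halve($n$) stops within $N$ iterations.*

**Proof.** We show by induction that $i\le1820n+1$ at every visit to item 1, and that $W\le-7n$ at every visit with $m<-10n$. The lemma follows, because at most $n$ steps are rejected.

Assume both claims at all earlier visits. Then Lemma 4.1 applies to every accepted step so far, and rejections have lowered $U$ by at most $n/2$ in total. Initially $W\ge-20n$, and $W\le-7n$ at each earlier visit. At each such visit, therefore, $V$ had risen by at most $14n$, and at most $14n/\epsilon_0=1820n$ steps had been accepted. This proves the first claim.

With a single cut the optimal center minimizes $P+\Lambda_0$, so $y^1=-\nabla\Lambda_0$. From (3.3) and Lemma 3.3(a) we get, for $1\le j\le i$,

$$\|y^1-z^0\|^2\le40n,\qquad\|y^j-y^1\|^2\le56n\le n^2,\qquad\sum_{j=2}^i\|y^j-y^{j-1}\|^2\le56n. \tag{4.6}$$

We now apply Lemma 3.2(b) twice. For $V$, take $X=(cn)^2M^{-1}\preceq I$. If $u^j,\tilde w^j$ are the vectors of the $j$th accepted step, then

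$$\nabla\Lambda_j-\nabla\Lambda_0=(u^j-\tilde w^j)+n(y^j-z^j)-(y^j-y^1).$$

Since $M$ only increases, (4.6) shows that the $X$-norm of this vector is at most $\gamma_j$. Moreover, $\log\det X^{-1}\le n\log2$.

For $U$, put $b_j=y^j-z^0$ and take

$$X=(cn)^2\Big(I+c^2\sum_{j=1}^ib_jb_j^T\Big)^{-1}\preceq M .$$

Then $\|b_j\|_X\le n$, so

$$\|\nabla\ell_j-\nabla\ell_0\|_X=\|z^j-z^0\|_X\le cn\|z^j-y^j\|+n\le\gamma_j .$$

Lemma 4.2, applied to the vectors $cb_j$ with $\eta=1/2000$, and (4.6) give

$$\log\det(MX^{-1})\le n\log2+n+96n(2000c)^2\le n\log2+2n .$$

Adding the two bounds, $W\le m+2+n\log2+n$. This is at most $-7n$ when $m<-10n$. □

### 4.2. The rate of the primal sequence

The widths enter the analysis only through the following lemma. Here $\mu$ is the input parameter, before rescaling.

**Lemma 4.4.** *Let $\sigma=1$. Halve($n$) succeeds in each of the following cases.*

(a) *For some $\alpha,\Delta\ge0$ and $\chi=1+2\alpha$, we have $d_j\le\Delta j^{-\alpha}$ for all $j\le n$, and $c\sqrt\mu\,n^{1+\alpha}\ge(9\chi)^\chi\Delta$.*

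(b) *For some integer $r\ge0$, we have $n\ge\max\{c^{-2},\ 2d_{r+1}/(c\sqrt\mu),\ 4r\log(1+d_1^2/\mu)\}$.*

**Proof.** We compare a determinant with widths, in the spirit of the analysis of greedy bases [4]. Suppose that $n$ steps are rejected. By (3.1) and the rescaling, the update vectors $v_1,\dots,v_n$ lie in $\mu^{-1/2}A\mathbb B$. Let $s_1\ge\dots\ge s_n\ge0$ be the singular values of $[v_1\cdots v_n]/(cn)$. Then

$$\sum_{i=1}^n\log(1+s_i^2)=n\log2,\qquad\sum_{i\ge j}s_i^2\le\frac{n\,d_j^2}{c^2n^2\mu}. \tag{4.7}$$

The equality holds because each update doubles $\det M$. The inequality follows from the Eckart–Young theorem, on projecting the columns onto a subspace that attains $d_j$.

In case (a), taking $j=\lceil i/2\rceil$ gives $s_i^2\le(2n/i)^\chi(9\chi)^{-2\chi}$. Since $\log(1+x)\le2\chi x^{1/(2\chi)}$, the first sum in (4.7) is at most

$$\tfrac29\sum_{i\le n}\sqrt{2n/i}\le\tfrac{4\sqrt2}9\,n<n\log2 .$$

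In case (b), we have $s_1^2\le d_1^2/\mu$, so the terms with $i\le r$ contribute at most $n/4$. The others contribute at most $\sum_{i>r}s_i^2\le n/4$. Both cases contradict (4.7). □

**Theorem 4.1.** *Suppose that* (D) *has a solution at distance $R$ from the starting point, and let $x_k,y_k$ be generated by DPE. There are an absolute constant $C$ and constants $C_\alpha$, depending only on $\alpha$, such that the following holds for every norm $\|\cdot\|_{\mathbb E}$ in which $f$ is $\sigma$-strongly convex.*

(a) *For all $\alpha\ge0$ and $k\ge1$,*

$$\|x_k-x^*\|_{\mathbb E}\le\sqrt{\tfrac2\sigma\big(\Psi(y_k)-\Psi^*\big)}\le R\,\max\Big\{C_\alpha\frac{\omega_{k,\alpha}}{\sigma k},\ 3\sqrt{\tfrac L\sigma}\,2^{-k/C}\Big\}. \tag{4.8}$$

(b) *For all $\varepsilon>0$ and integers $r\ge0$, we have $\|x_k-x^*\|_{\mathbb E}\le\varepsilon R/\sigma$ whenever*

$$k\ge C\Big(\frac{d_{r+1}}\varepsilon+(r+1)\log^2\Big(2+\frac{d_1^2+\sigma L}{\varepsilon^2}\Big)\Big).$$

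**Proof.** Multiplying the norm by $\sqrt\sigma$, we may take $\sigma=1$. We first show that stage $l$ ends with $\Gamma_{\mu_l}\le\mu_lR^2/2$.

For $l=0$, (3.3) and (3.4) give

$$\Gamma_{\mu_0}=D(z,0)\le\tfrac12\mu_0P(z)\le\tfrac12\Gamma_{\mu_0}+\tfrac14\mu_0R^2,$$

as required. If the claim holds for $l$, then (3.4) shows that stage $l+1$ starts with gap at most $3\mu_lR^2$. It ends with gap at most $\frac3{16}\mu_lR^2\le\mu_{l+1}R^2/2$.

Consequently, by (3.2) and (3.4), the certificate at the end of stage $l$ satisfies

$$\tfrac12\|x(z)-x^*\|_{\mathbb E}^2\le\Psi(z)-\Psi^*\le F(z)+\beta-\Psi^*\le\mu_lR^2 . \tag{4.9}$$

It remains to count iterations. Suppose that $\bar n\ge64$ and that Halve($n$) is guaranteed to succeed in a stage for all integers $n\in[\bar n,2\bar n)$. By Lemma 4.3, that stage takes at most $4\cdot2000\cdot4\bar n=32000\,\bar n$ iterations.

For (a), put $\Delta=k^\alpha\omega_{k,\alpha}$, so that $d_j\le\Delta j^{-\alpha}$ for $j\le k$. Define

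$$n_l=\Big(\frac{(9\chi)^\chi\Delta}{c\sqrt{\mu_l}}\Big)^{1/(1+\alpha)},\qquad T_l=32000\sum_{i=1}^l(64+n_i).$$

The $n_i$ grow geometrically, so $T_l\le C'l+C'_\alpha n_l$, with $C'$ absolute and $C'_\alpha$ depending only on $\alpha$. If $T_l\le k$, then $2(64+n_i)\le k$ for all $i\le l$. Lemma 4.4(a) then applies with $\bar n=64+n_i$, and stage $l$ is complete after $k$ iterations.

Let $l$ be the first stage that is incomplete after $k$ iterations. Then $T_l>k$, so either $l>k/(2C')$ or $n_l>k/(2C'_\alpha)$. In the first case, $\mu_{l-1}=2^{2-l}L\le4L\,2^{-k/(2C')}$. In the second, $\sqrt{\mu_{l-1}}=\sqrt{2\mu_l}$ is at most $\Delta k^{-1-\alpha}=\omega_{k,\alpha}/k$ times a constant depending only on $\alpha$. Now (4.9) for stage $l-1$ gives (4.8).

For (b), let $l$ be the least index with $2\mu_l\le\varepsilon^2$. By (4.9), it suffices to complete stage $l$, and we may assume $l\ge1$. Then $\mu_l>\varepsilon^2/4$ and $l=O(\log(2+L/\varepsilon^2))$. By Lemma 4.4(b), stage $i\le l$ takes

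$$O\big(1+d_{r+1}/\sqrt{\mu_i}+r\log(1+4d_1^2/\varepsilon^2)\big)$$

iterations. Summing over $i$ proves (b). □

If $L\le d_1^2/\sigma$, the exponential term in (4.8) can be absorbed into $C_\alpha$, because $\omega_{k,\alpha}\ge d_1k^{-\alpha}$. In the Euclidean setting of [3], with $L=\|A\|^2/\sigma$ and singular values $s_j(A)$, the case $\alpha=1$ therefore gives

$$\|x_k-x^*\|\le C_1\,\frac{s_1(A)+\dots+s_k(A)}{k}\cdot\frac{R}{\sigma k}.$$

**Remark 4.1.** When the widths do not decay, (4.8) has the order of (1.1) with a worse constant. Both bounds can be kept by running FDPG alongside DPE. Compare the dual value of the FDPG iterate with $F(z)+\beta$, and report the point with the smaller number. By (3.2), (4.9) and [3, Theorem 3.1], the associated primal point satisfies both (1.1) and (4.8).

**Remark 4.2.** Taking $A=I$ and $f=F^*$ gives a result in the setting of FISTA. Suppose that $F$ and $\frac12\|\cdot\|_B^2-F$ are convex for some unknown $B\succ0$, and that the input $L$ is at most $\operatorname{tr}B$. Then (4.8) with $\alpha=\frac12$ yields $\Psi(y_k)-\Psi^*=O(\operatorname{tr}(B)R^2/k^3)$, with one Euclidean proximal step on $G$ per iteration.

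### 4.3. Comparison with arbitrary deterministic methods

We now allow a method to know $A$, $g$, $\sigma$, $R$ and the norm. A *query* chooses any $p\in\mathbb E$ and returns the minimizer and minimum value of $f-\langle p,\cdot\rangle$. The proof below combines a resisting oracle of the kind used in [8] with a selection argument of Bourgain and Tzafriri [5].

**Theorem 4.2.** *Fix $A$, a norm on $\mathbb E$, numbers $\sigma,R>0$ and an integer $k\ge1$. Put $\kappa=1$ if the norm comes from an inner product, and $\kappa=2\log(k+1)$ otherwise. For every deterministic method making at most $k$ queries, there is an instance of* (P) *with $f$ $\sigma$-strongly convex, $g$ finite, and a dual solution of norm at most $R$, on which the output $\hat x$ satisfies*

$$\|\hat x-x^*\|_{\mathbb E}\ge\frac{d_{2k+1}\,R}{10\,\sigma k\sqrt\kappa}.$$

**Proof.** We may assume $\sigma=1$ and $d:=d_{2k+1}>0$, so that $\dim\mathbb E\ge2k+1$. We first find $e_1,\dots,e_k\in\mathbb B$, with linearly independent images under $A$, and a function $\psi$ on $[0,1]$ with these properties:

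(i) For every $\tau\in\{\pm1\}^k$, some $y$ with $\|y\|\le\sqrt{6k}/d$ satisfies $\langle y,Ae_i\rangle=\tau_i$ for all $i$.

(ii) We have $\psi(0)=\psi'(0)=0$, $\psi''>0$ and $\psi'(1)=\kappa$. Moreover, $\|\sum_i\delta_ie_i\|_{\mathbb E}^2\le\sum_i\psi''(\theta_i)\delta_i^2$ for all $\delta$, whenever $\theta\ge0$ and $\sum_i\theta_i\le1$.

For an inner-product norm, take the leading right singular vectors and $\psi(\theta)=\theta^2/2$.

For a general norm, take $\psi'(\theta)=2\log(1+k\theta)$. Then (ii) follows from the triangle and Cauchy–Schwarz inequalities. To obtain (i), choose $2k+1$ vectors in $\mathbb B$ whose images span a parallelepiped of maximal volume. Each image is at distance at least $d$ from the span of the others. The dual basis vectors $b_i$, taken in the span of the images, therefore have norm at most $1/d$.

The mean of $\|\sum_i\tau_ib_i\|^2$ over all signs is at most $3k/d^2$. So at least $2^{2k}$ sign vectors give a value at most $6k/d^2$. By the Sauer–Shelah lemma [16], a family of more than $\sum_{i<k}\binom{2k+1}{i}$ sign vectors realizes every pattern on some $k$ coordinates. This sum is less than $2^{2k}$, and those coordinates give (i).

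Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{Ae_1,\dots,Ae_k\}$, and set

$$g(v)=R\|\Pi v\|,\qquad\varepsilon=\frac{dR}{10k\sqrt\kappa},\qquad\eta=\frac\varepsilon{\sqrt{\kappa k}} .$$

The adversary will fix the order and signs of the $e_i$, and a vector $e_0$ with $\|e_0\|_{\mathbb E}=1$ and $\Pi Ae_0=0$. The vectors $e_0,\dots,e_k$ are then linearly independent. For $(\theta_0,\dots,\theta_k)$ in the unit simplex, define

$$f\Big(\varepsilon\theta_0e_0+\eta\sum_{i\ge1}\theta_ie_i\Big)=\varepsilon^2\theta_0^2+2\eta^2\Big(\kappa k\theta_0+\sum_{i\ge1}\big(\psi(\theta_i)+\kappa(i-1)\theta_i\big)\Big),$$

and let $f=+\infty$ elsewhere. Its second derivative in a direction $\delta$ is $2\varepsilon^2\delta_0^2+2\eta^2\sum_{i\ge1}\psi''(\theta_i)\delta_i^2$. By (ii), $f$ is $1$-strongly convex.

At the $j$th query $p_j$, name as $e_j$ the unused vector, with its sign, that maximizes $\langle p_j,\cdot\rangle$. Thus $\langle p_j,e_j\rangle\ge0$, and $\langle p_j,e_j\rangle\ge\langle p_j,e_i\rangle$ for all $i>j$. Answer by minimizing over the face with support in $\{1,\dots,j\}$. After the last query, choose $e_0$ to satisfy the $2k$ linear conditions $\Pi Ae_0=0$ and $\langle p_j,e_0\rangle=0$. Choose its sign so that $\|\hat x-\varepsilon e_0\|_{\mathbb E}\ge\varepsilon$.

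These answers are correct for $f$. The partial derivative of $f-\langle p_j,\cdot\rangle$ in $\theta_j$ is at most $2\eta^2\kappa j-\eta\langle p_j,e_j\rangle$. If $\theta_i>0$ for $i=0$ or for some $i>j$, the partial derivative in $\theta_i$ is strictly larger. Hence all those coordinates vanish at the minimizer.

Finally, (i) gives a vector $y^*$ in the range of $\Pi$ with

$$\langle y^*,Ae_i\rangle=-4\varepsilon^2/\eta\quad(i\ge1),\qquad\|y^*\|\le4\sqrt6\,\varepsilon k\sqrt\kappa/d\le R .$$

At the vertex $\theta_0=1$, the partial derivative of $f-\langle A^Ty^*,\cdot\rangle$ in $\theta_0$ equals $4\varepsilon^2$, and the others are at least $4\varepsilon^2$. So $A^Ty^*\in\partial f(\varepsilon e_0)$. Also $-y^*\in\partial g(\varepsilon Ae_0)$, because $\Pi Ae_0=0$. Therefore $x^*=\varepsilon e_0$, and $y^*$ solves (D). □

To compare the two theorems, let

$$\mathcal N(\varepsilon)=\min_{r\ge0}\{r+1+d_{r+1}/\varepsilon\}.$$

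DPE reaches the accuracy $\varepsilon R/\sigma$ within $\mathcal N(\varepsilon)$ iterations, up to the constant and squared logarithm in Theorem 4.1(b). Conversely, taking $r=2k$ shows that any deterministic method guaranteeing this accuracy with $k\ge1$ queries has $13k\sqrt\kappa\ge\mathcal N(\varepsilon)$. The Kolmogorov widths thus determine the deterministic query complexity of (P), up to logarithmic factors, for every norm and every operator. For inner-product norms with $d_j$ of order $j^{-\alpha}$ for $j\le2k+1$, and with $L=d_1^2/\sigma$, the rate $k^{-1-\alpha}$ is optimal up to a constant factor.
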